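\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate,1]{label=\emph{(\alph*)},itemsep=2pt}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vmin}{\underline{v}}
\newcommand{\PCEP}{\mathit{PCEP}}

\title{On the Nonmaximal Conservative Stable Standards of Behavior in Coalitional Repeated Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ali and Liu identify the maximal nondiscriminating Conservative Stable Standard of Behavior with the set of Perfect Coalitional Equilibrium paths. We ask what the other nondiscriminating stable standards are. For a finite stage game in general position and a discount factor $\delta$ near one, the payoff set of each is within $O(1-\delta)$ either of the whole feasible and individually rational set or of a single Pareto efficient point. For almost every finite two-player game, the closed nonmaximal standards concentrate on finitely many efficient points, each the average payoff of a finite cycle of play. Turn taking at any rational frequency arises in this way on an open set of games.
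\end{abstract}

\section{Overview}

In the coalitional repeated game situation of \citet{G89}, a nondiscriminating \emph{Conservative Stable Standard of Behavior} (CSSB) is a set of paths that consists of exactly those paths that its own members, used as punishments, can enforce. We call such a set a \emph{stable standard}. \citet{ALnote} identify the largest one with the set $\PCEP$ of Perfect Coalitional Equilibrium paths.

\begin{theorem}[{\citealp[Theorem 2 and Proposition 3]{ALnote}}]\label{thm:AL}
The set $\PCEP$ is compact and contains every stable standard. When nonempty, it is itself a stable standard.
\end{theorem}

Stability does not require a society to adopt the largest standard. What are the others? One might expect a whole range of them, from harsh standards that permit almost anything to lenient ones that permit little. We show that, generically, patient players have only the two extremes.

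Throughout, there are $n\ge2$ players, each with finitely many actions and at least two. Actions are pure and there is no public randomization. Let $V$ be the convex hull of the stage payoffs, $\vmin$ the vector of pure minmax payoffs, and $V^*=\{v\in V:v\ge\vmin\}$. \emph{Efficient} means Pareto efficient in $V$. For a set of paths $S$, write $U(S)$ for its set of payoff vectors. The \emph{floor} of $S$ is the vector of the players' infimum payoffs over $S$.

The stage game is in \emph{general position} if, for every coalition $C$, any $|C|+1$ distinct action profiles give affinely independent payoff vectors in $\R^C$. Such games form an open set of full measure. The game has \emph{separate minmaxes} if for each $i$ some $v\in V$ has $v_i=\vmin_i$ and $v_j>\vmin_j$ for all $j\ne i$.

\begin{theorem}\label{thm:gap}
Let the stage game be in general position. There is a constant $K$ such that, for all $\delta$ close enough to $1$, every stable standard $S$ satisfies at least one of the following:
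\begin{enumerate}
\item $U(S)\subseteq V^*$, and every point of $V^*$ is within $K(1-\delta)$ of $U(S)$;
\item all of $U(S)$ is within $K(1-\delta)$ of a single efficient point.
\end{enumerate}
If $n=2$ or the game has separate minmaxes, one may add to \emph{(a)} that $S$ has the same floor as $\PCEP$, and that $S=\PCEP$ if $S$ is closed.
\end{theorem}

No renegotiation is assumed. Efficiency in (b) comes from external stability. If a floor leaves room for a Pareto improvement, that room can reward the other players for pushing one player below her floor, and the standard is obliged to admit the resulting path. Only the limits of $V^*$ stop this erosion. Closedness is needed in the last sentence of the theorem: with separate minmaxes, exactly $2^n$ stable standards share the floor of $\PCEP$ (Proposition~\ref{prop:exact}).

Which efficient points can appear in (b)? With two players the answer is arithmetic. The hypothesis of the next result holds for Lebesgue almost every two-player game.

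\begin{theorem}\label{thm:finite}
Let $n=2$ and let the stage payoffs be algebraically independent over $\mathbb{Q}$. There are a constant $K$ and a finite, possibly empty, set $F$ of efficient points, each a rational convex combination of at most two stage payoff vectors, with the following property. For all $\delta$ close enough to $1$, every stable standard whose floor differs from that of $\PCEP$ has all its payoffs within $K(1-\delta)$ of a single point of $F$. This covers every closed stable standard other than $\PCEP$.
\end{theorem}

In the limit, then, such a standard pays what the players would get from repeating one efficient profile, or from taking turns between two at a rational frequency. Every rational frequency occurs robustly.

\begin{theorem}\label{thm:cycles}
For every reduced fraction $p/q\in(0,1)$ there is a nonempty open set of $3\times3$ games with the following property. For all $\delta$ close enough to $1$, some stable standard other than $\PCEP$ consists of the $q$ shifts of one efficient periodic path, which plays one profile $p$ times and another $q-p$ times per cycle. For every integer $Q\ge2$, there is a nonempty open set of games in which this holds for $Q$ different fractions at once.
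\end{theorem}

Thus $F$ can be arbitrarily large. The payoff sets of these standards have diameter of order $1-\delta$, so the rate in Theorems~\ref{thm:gap}(b) and~\ref{thm:finite} is sharp. We also obtain a criterion for when maximality is redundant in Theorem~\ref{thm:AL}. A \emph{strong Nash equilibrium} is a pure profile from which no coalition has a pure deviation that strictly benefits all its members.

\begin{corollary}\label{cor:unique}
Let the stage game be in general position, with separate minmaxes and at least one strong Nash equilibrium. For all $\delta$ close enough to $1$, $\PCEP$ is the only closed stable standard if and only if the stage game has two or more strong Nash equilibria or has an inefficient one.
\end{corollary}

Earlier work on CSSB in dynamic games focuses on the largest standard \citep{G89,GMS,ALnote}. \citet[Example 6.3]{G89} also exhibits a common interest game with a unique stable standard. We know of no general description of the nonmaximal ones, even with only individual deviations. Our proofs apply to that case too, with subgame perfect paths in place of $\PCEP$ and Nash in place of strong Nash equilibria. The closest efficiency result is that of \citet{T96}, for \emph{optimistic} stability in a class of repeated extensive form games.

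For $\PCEP$ itself, the folk theorem is due to \citet[Theorem 1]{ALmain}, and we use their idea of deterring a coalition through a single member. \citet{HT} show that equilibrium payoff sets under perfect monitoring converge at rate $(1-\delta)^{1/2}$ in the worst case. The faster rate in Theorem~\ref{thm:gap}(a) uses pure minmaxes and the absence of payoff ties. Lemma~\ref{lem:schedule} is a quantitative form of the constructions of \citet{S86} and \citet{FM91}, and Lemma~\ref{lem:punish} uses stick-and-carrot paths in the spirit of \citet{A86,A88}. The cycles in Theorem~\ref{thm:cycles} are the periodic balanced words that go back to \citet{MH}.

Two questions remain open for $n\ge3$: whether an analogue of Theorem~\ref{thm:finite} holds, and whether the last sentence of Theorem~\ref{thm:gap} needs separate minmaxes.

Section~\ref{sec:model} recalls the model and Section~\ref{sec:floors} rescales its incentive constraints. Section~\ref{sec:main} states five intermediate results and derives the results above from them. Section~\ref{sec:proofs} proves the intermediate results.

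\section{Coalitional Repeated Game Situation}\label{sec:model}

Let $N=\{1,\dots,n\}$, let $Z=\times_{i\in N}Z^i$ be the set of action profiles, and let $u:Z\to\R^n$ be the stage payoff function. Coalitions are nonempty subsets of $N$. Write
\[
b_i(z)=\max_{\zeta^i\in Z^i}u_i(\zeta^i,z^{-i}),\qquad \vmin_i=\min_{z\in Z}b_i(z),\qquad \eps=1-\delta\in(0,1).
\]
The set of paths is $X=Z^\infty$, with the product topology. We number periods from $0$, so $U(x)=\eps\sum_{t\ge0}\delta^tu(x_t)$. The tail $(x_t,x_{t+1},\dots)$ is denoted $x^t$, and $zx$ is the path that plays $z$ and then follows $x$. We use the sup norm $|\cdot|$ on $\R^n$, and $\one$ is the vector of ones.

A standard of behavior assigns a set of paths to every history. It is nondiscriminating if it always assigns the same set $S$. Payoffs earned before a deviation cancel from Greenberg's comparisons, so his definition of domination then does not depend on the history. A path $x$ is \emph{conservatively dominated} relative to $S$ if $S\ne\varnothing$ and there are a date $t$, a coalition $C$ and $\zeta^C\in Z^C$ such that
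\begin{equation}\label{eq:dom}
\eps u_j(\zeta^C,x_t^{-C})+\delta U_j(x')>U_j(x^t)\quad\text{for all }j\in C\text{ and all }x'\in S.
\end{equation}
The set $S$ is a stable standard if no path in $S$ is dominated (internal stability) and every path outside $S$ is dominated (external stability). We need nothing about $\PCEP$ beyond Theorem~\ref{thm:AL}.

\section{Floors and Surpluses}\label{sec:floors}

Given $m\in\R^n$, define the \emph{surplus} of a path by $y(x)=(U(x)-m)/\eps$. It satisfies
\begin{equation}\label{eq:rec}
y(zx)=u(z)-m+\delta y(x).
\end{equation}
Given also $O\subseteq N$, say that a coalition $C$ is \emph{deterred at $x$} if for every $\zeta^C\in Z^C$ some $j\in C$ has
\begin{equation}\label{eq:deter}
u_j(\zeta^C,x_0^{-C})\le m_j+y_j(x),\quad\text{with strict inequality if }j\in O.
\end{equation}
The right side equals $(U_j(x)-\delta m_j)/\eps$. Let $\Sigma(m,O)$ be the set of paths at all of whose tails every coalition is deterred. This set shrinks as $O$ grows. Finally, put
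\[
P(m)=\{v\in V:v\ge m\},\qquad g(m)=\max_{v\in V}\min_{i\in N}(v_i-m_i).
\]
The number $g(m)$ measures the room for a Pareto improvement on $m$. Surpluses of paths in a standard are always taken relative to its floor.

\section{Proof of Theorems \ref{thm:gap}--\ref{thm:cycles}}\label{sec:main}

\subsection{Intermediate Results}

The first result extends Proposition 2 of \citet{ALnote} to floors that need not be attained.

\begin{proposition}\label{prop:floor}
A set $S$ is a stable standard if and only if it is nonempty and $S=\Sigma(m,O)$, where $m$ is its floor and $O$ is the set of players whose infimum is not attained. In that case $S$ contains the tails of its paths, $m\ge\vmin$, and every $x\in S$ satisfies the following.
\begin{enumerate}
\item $y(x)\ge0$, and $b_i(x_0)\le m_i+y_i(x)$ for all $i$.
\item If $zx\notin S$, there are a coalition $C$ and a profile $z'$ agreeing with $z$ outside $C$ such that $u_j(z')\ge m_j+y_j(zx)$ and $u_j(z')>u_j(z)$ for all $j\in C$.
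\end{enumerate}
\end{proposition}

The second shows that room of order $\eps$ is enough to erode the floor.

\begin{proposition}\label{prop:gap}
Let the stage game be in general position. There are positive constants $H,K_0,K_1$ such that, for $\delta$ close enough to $1$, every stable standard $S$ with floor $m$ satisfies the following.
\begin{enumerate}
\item $P(m)$ has diameter at most $Hg(m)$, and $|v-m|\le Hg(m)$ for all $v\in P(m)$.
\item If $g(m)\ge K_0\eps$, then every $w\in V^*$ satisfies $w\ge m-K_0\eps\one$ and is within $K_1\eps$ of $U(S)$.
\end{enumerate}
\end{proposition}

With $K_0$ as constructed in the proof, call a stable standard \emph{wide} if $g(m)\ge K_0\eps$, and \emph{narrow} otherwise. The next two results treat these in turn.

\begin{proposition}\label{prop:exact}
Let the stage game be in general position and let $\delta$ be close enough to $1$. If $n=2$ or the game has separate minmaxes, every wide standard has the floor of $\PCEP$. With separate minmaxes this floor is $\vmin$, and exactly $2^n$ stable standards have it.
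\end{proposition}

\begin{proposition}\label{prop:lock}
Let $n=2$ and let the stage payoffs be algebraically independent over $\mathbb Q$. Let $S_k$ be narrow standards at discount factors $\delta_k=1-\eps_k\to1$, with floors $m^k\to v$. Then $v$ is efficient, $v$ is a rational convex combination of at most two stage payoff vectors, and $|m^k-v|=O(\eps_k)$.
\end{proposition}

The last result constructs narrow standards. Fix a reduced fraction $p/q\in(0,1)$. For $c\in\{0,\dots,q-1\}$ let $c_t=(c+tp)\bmod q$. Given profiles $A$ and $B$, let $x[c]$ be the path that plays $A$ at date $t$ if $c_t+p\ge q$, and $B$ otherwise. These $q$ paths are the shifts of one cycle in which $A$ occurs $p$ times.

\begin{proposition}\label{prop:cycle}
Suppose that a two-player game has profiles $A,B$ such that
\begin{enumerate}
\item $u(A)=(1,0)$, $u(B)=(0,1)$, and $b_1(A)=b_2(B)=1$;
\item every other profile $z$ has $u_1(z)+u_2(z)<1$, and $b_i(z)-u_i(z)>1$ for some $i$;
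\item $\alpha=b_1(B)$ and $\beta=1-b_2(A)$ satisfy $\frac{p-1}{q}<\alpha<\frac pq<\beta<\frac{p+1}{q}$.
\end{enumerate}
Then $\{x[0],\dots,x[q-1]\}$ is a stable standard for all $\delta$ close enough to $1$.
\end{proposition}

\subsection{Using the Intermediate Results to Prove the Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $S$ have floor $m$. By Proposition~\ref{prop:floor}, $U(S)\subseteq P(m)\subseteq V^*$. If $S$ is wide, Proposition~\ref{prop:gap}(b) gives (a). If $S$ is narrow, then $P(m)$ has diameter at most $HK_0\eps$. It contains an efficient point, namely any maximizer of the sum of coordinates, so (b) holds.

Under either additional hypothesis, a wide standard has the floor of $\PCEP$ by Proposition~\ref{prop:exact}. Closed standards attain their floors. So if $S$ is wide and closed, Proposition~\ref{prop:floor} gives $S=\Sigma(m,\varnothing)=\PCEP$.
\end{proof}

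\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Algebraic independence implies general position. By Proposition~\ref{prop:exact} and the last paragraph, it suffices to consider narrow standards. Let $F$ be the set of all limits of floors of narrow standards along sequences $\delta_k\to1$. This set is bounded, and by Proposition~\ref{prop:lock} its points have the stated form.

Suppose $F$ is infinite. Then there are $v^k\in F$ converging to some $v$, with $v^k\ne v$. For each $k$ choose a discount factor and a narrow standard with $\eps_k\le|v^k-v|/k$ and $|m^k-v^k|\le|v^k-v|/2$. Then $m^k\to v$ and $|m^k-v|/\eps_k\ge k/2$, contrary to Proposition~\ref{prop:lock}. So $F$ is finite.

Next, there is $K'$ such that, for $\delta$ near $1$, the floor of every narrow standard is within $K'\eps$ of a point of $F$. Otherwise there would be narrow standards with $\eps_k\to0$ and no point of $F$ within $k\eps_k$ of $m^k$. A convergent subsequence of the floors would have its limit in $F$ and would contradict Proposition~\ref{prop:lock}. By Proposition~\ref{prop:gap}(a), $K=K'+HK_0$ has the required property.
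\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycles}]
Choose $\alpha,\beta$ satisfying the inequalities in Proposition~\ref{prop:cycle}(c). Consider the game
\[
\begin{array}{c|ccc}
 &1&2&3\\\hline
1&(1,0)&(-2,-2)&(-2,1-\beta)\\
2&(-2,-2)&(0,1)&(0,-2)\\
3&(-2,0)&(\alpha,-2)&(-2,-2)
\end{array}
\]
where player $1$ chooses the row, and let $A$ and $B$ be the first two diagonal cells. This game satisfies the hypotheses of Proposition~\ref{prop:cycle}. So does every nearby game, after positive affine changes of utility that restore $u(A)=(1,0)$ and $u(B)=(0,1)$. Such changes do not affect stability. The paths $x[c]$ maximize the sum of the normalized payoffs, so they are efficient.

In the displayed game $\vmin=(0,0)$, and $(0,\frac12)$ and $(\frac12,0)$ are interior to $V$. Hence nearby games have separate minmaxes. Those in general position form a nonempty open set. In them, for $\delta$ near $1$, $\PCEP$ has floor $\vmin$ by Proposition~\ref{prop:exact}, whereas the floor of the cyclic standard tends to $(p/q,1-p/q)$. The two standards therefore differ.

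For the last claim, take $0<\alpha<1/(2Q)$ and $1/Q<\beta<2/(2Q-1)$. Condition (c) then holds for each fraction $1/q$ with $Q\le q\le2Q-1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unique}]
Let $z$ be a strong Nash equilibrium and $S$ a stable standard with floor $m$. By Proposition~\ref{prop:floor}(b), $zx\in S$ for every $x\in S$. Hence $m\le\eps u(z)+\delta m$, that is, $u(z)\in P(m)$. If there are two strong Nash equilibria or an inefficient one, $P(m)$ thus contains two distinct points that do not depend on $\delta$ or $S$. By Proposition~\ref{prop:gap}(a), $g(m)$ is bounded away from $0$. For $\delta$ near $1$ every stable standard is then wide, and the only closed one is $\PCEP$.

Otherwise $z$ is the only strong Nash equilibrium and is efficient. Put $m=u(z)$. The constant path at $z$ belongs to $\Sigma(m,\varnothing)$. Conversely, let $x\in\Sigma(m,\varnothing)$. Deterrence of singletons and \eqref{eq:rec} give $y(x^{t+1})\ge0$ for all $t$, so $y(x^{t+1})=0$ by efficiency. Then $m+y(x^t)=u(x_t)$, and \eqref{eq:deter} says that $x_t$ is a strong Nash equilibrium. Thus $x_t=z$ for all $t$, and the constant path alone is a closed stable standard. Its floor is efficient, while the floor $\vmin$ of $\PCEP$ is not.
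\end{proof}

\section{Proof of Intermediate Results}\label{sec:proofs}

In the proofs of Propositions~\ref{prop:gap}--\ref{prop:lock} we multiply all payoffs by a positive rational so that $\max u_i-\min u_i\le1$ for every $i$.

\subsection{Proof of Proposition~\ref{prop:floor}}

The empty set dominates nothing, so it is not externally stable. Let $S\ne\varnothing$. For a given $j$, the inequality in \eqref{eq:dom} fails for some $x'\in S$ exactly when
\[
\eps u_j(\zeta^C,x_t^{-C})+\delta m_j\le U_j(x^t),
\]
strictly if $j\in O$. This is \eqref{eq:deter} at $x^t$. The set of undominated paths is therefore $\Sigma(m,O)$, which proves the equivalence and closure under tails.

Part (a) follows from the definition of $m$ and the deterrence of $\{i\}$. It gives $\vmin_i\le m_i+y_i(x)$ for all $x\in S$, and taking the infimum gives $\vmin_i\le m_i$.

In (b), some coalition $C$ is not deterred at $zx$. It can therefore reach a profile $z'$ with $u_j(z')\ge m_j+y_j(zx)$ for all $j\in C$, strictly if $j\notin O$. By \eqref{eq:rec}, $m_j+y_j(zx)=u_j(z)+\delta y_j(x)\ge u_j(z)$, strictly if $j\in O$. In both cases $u_j(z')>u_j(z)$. \qed

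\subsection{Proof of Proposition~\ref{prop:gap}}

Since $|Z|\ge2^n>n$, general position implies that each $u_i$ is injective and that $V$ has nonempty interior. We begin with three lemmas.

\begin{lemma}\label{lem:diam}
There is $H>0$ such that $\operatorname{diam}P(m)\le Hg(m)$ whenever $P(m)\ne\varnothing$.
\end{lemma}

\begin{proof}
Suppose first that $g(m)=0$. Separating $V$ from the open orthant above $m$ gives a nonzero $\lambda\ge0$ with $\lambda\cdot v\le\lambda\cdot m$ on $V$. Let $C$ be the support of $\lambda$. Every $v\in P(m)$ has $v_C=m_C$ and lies in the face of $V$ where $\lambda\cdot v=\lambda\cdot m$. By general position this face contains at most $|C|$ stage payoff vectors, and their projections to $\R^C$ are affinely independent. So $v_C$ determines $v$ on the face, and $P(m)$ is a single point.

Now consider the polytope of triples $(m,v,v')$ with $v,v'\in P(m)$ and $m_i\ge\min u_i$ for all $i$. On it $g$ is nonnegative and concave, so $|v-v'|-Hg(m)$ is convex. By the first paragraph, this function is nonpositive at all the finitely many vertices once $H$ is large. It is then nonpositive on the polytope. Finally, raising a coordinate $m_i<\min u_i$ to $\min u_i$ leaves $P(m)$ unchanged and does not increase $g(m)$.
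\end{proof}

\begin{lemma}\label{lem:schedule}
Let $M=|Z|^2+2$ and $\eps\le1/|Z|$. If $m\ge\vmin$, $v\in V$ and $v\ge m+M\eps\one$, then $v=U(x)$ for some $x\in\Sigma(m,N)$.
\end{lemma}

\begin{proof}
Let $\pi^0$ be a probability vector on $Z$ with mean payoff $v$. Given a probability vector $\pi^t$, call $z$ eligible if $\pi^t_z\ge\eps$. Some profile is eligible. Let $x_t$ maximize $\pi^t_z-\pi^0_z$ among the eligible profiles. Obtain the probability vector $\pi^{t+1}$ by subtracting $\eps$ from coordinate $x_t$ and dividing all coordinates by $\delta$. Iterating this relation gives $U(x^t)=\sum_z\pi^t_zu(z)$.

The differences $\pi^t_z-\pi^0_z$ sum to zero and are below $\eps$ at ineligible profiles. The difference at $x_t$ is thus at least $-(|Z|-1)\eps$. In passing to $\pi^{t+1}$, that coordinate falls by at most $\eps$ and no other coordinate falls. By induction, $\pi^t_z\ge\pi^0_z-|Z|\eps$ for all $t$ and $z$. Hence $|U(x^t)-v|\le|Z|^2\eps$, and $y(x^t)\ge2\cdot\one$. Since $u_j(z)-m_j\le1$ for all $j$ and $z$, every inequality \eqref{eq:deter} holds strictly.
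\end{proof}

\begin{lemma}\label{lem:punish}
There is $L\ge M$ such that the following holds for $\delta$ close enough to $1$. Let $m\ge\vmin$ and $g(m)\ge L\eps$. Suppose that some $v\in V$ has $v_i\le m_i$ and $v_j\ge m_j+L\eps$ for all $j\ne i$. Then for every $s\in[\vmin_i-m_i,1]$ there is $x\in\Sigma(m,N\setminus\{i\})$ with $y_i(x)=s$, and $x\in\Sigma(m,N)$ if $s>\vmin_i-m_i$. In particular, if $m$ is the floor of a stable standard, then $m_i=\vmin_i$.
\end{lemma}

\begin{proof}
Let $z$ be a profile at which the others minmax $i$ and $i$ does not best respond, so that $b_i(z)=\vmin_i>u_i(z)$. Fix $\gamma\in(0,1]$ such that $\vmin_i-u_i(z)\ge\gamma$ for each player $i$ and her profile $z$. Put $T=\lceil M/\gamma\rceil$ and $L=2T+4$. Assume $\delta^T\ge1/2$ and $\eps\le1/|Z|$.

Define $s_0=s$ and $s_{t+1}=(s_t+m_i-u_i(z))/\delta$. Then $s_t\ge t\gamma$ for $t\ge1$. Since $\vmin\le m$ and $P(m)\neq\varnothing$, we have $|u(z)-m|\le1$, and so
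\[
M\le s_T\le\delta^{-T}(T+1)\le L.
\]
Choose $\bar v\in V$ with $\bar v\ge m+L\eps\one$. The segment from $v$ to $\bar v$ contains a point $v'$ with $v'_i=m_i+\eps s_T$ and $v'_j\ge m_j+L\eps$ for $j\ne i$. By Lemma~\ref{lem:schedule}, $v'=U(x')$ for some $x'\in\Sigma(m,N)$.

Let $x$ play $z$ for $T$ periods and then follow $x'$. For $t<T$, \eqref{eq:rec} gives $y_i(x^t)=s_t$ and $y_j(x^t)\ge L/2-T=2$ for $j\ne i$. Every coalition other than $\{i\}$ is therefore strictly deterred. The constraint for $\{i\}$ is $s_t\ge\vmin_i-m_i$. It holds at $t=0$ by assumption, and strictly for $t\ge1$ because then $s_t>0$.

If $m$ were the floor of a stable standard and $m_i>\vmin_i$, any $s\in(\vmin_i-m_i,0)$ would give a path in the standard with a negative surplus.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
The diameter bound in (a) is Lemma~\ref{lem:diam}. The bound on $|v-m|$ follows, because $m_i$ is the infimum of the $i$th coordinate over $U(S)\subseteq P(m)$.

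For (b), fix a closed ball in $V$ with center $v^\circ$ and radius $\rho\in(0,1)$, and put $K_0=4(H+1)L/\rho$. Suppose that $g=g(m)\ge K_0\eps$, and note that $g\le1$. Choose $\bar v\in V$ with $\bar v\ge m+g\one$, and let $v'=\bar v+\frac g2(v^\circ-\bar v)$. The ball of radius $\rho g/2$ about $v'$ lies in $V$. By (a), the numbers $a_j=v'_j-m_j$ lie in $[g/2,(H+1)g]$.

Let $w\in V^*$, and suppose that $d_j=m_j-w_j$ exceeds $K_0\eps$ for some $j$. Let $i$ maximize $d_j/a_j$. Then
\[
r=\frac{d_i}{a_i}\ge\frac{K_0\eps}{(H+1)g}.
\]
Let $v''\in V$ be $v'$ with every coordinate other than the $i$th raised by $\rho g/2$. Put $v=(rv''+w)/(1+r)\in V$. Then $v_i=m_i$, and for $j\ne i$,
\[
v_j-m_j=\frac{ra_j-d_j+r\rho g/2}{1+r}\ge\frac{\rho g}{4}\min\{r,1\}\ge\frac{\rho K_0\eps}{4(H+1)}=L\eps.
\]
Lemma~\ref{lem:punish} gives $m_i=\vmin_i\le w_i$, contrary to $d_i>0$. Hence $w\ge m-K_0\eps\one$.

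Both $w$ and $\bar v$ now lie in $P(m-K_0\eps\one)$, so Lemma~\ref{lem:diam} gives $|\bar v-w|\le H(g+K_0\eps)$. Let $\mu=(K_0+M)\eps/(g+K_0\eps)\le1$. The point $(1-\mu)w+\mu\bar v$ is at least $m+M\eps\one$, so it belongs to $U(S)$ by Lemma~\ref{lem:schedule}. It is within $K_1\eps$ of $w$, where $K_1=H(K_0+M)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exact}}

Let $S$ be wide with floor $m$. By Theorem~\ref{thm:AL}, $\PCEP$ is a stable standard with floor $m^*\le m$, so it is wide too. Put $\ell_i=\min\{v_i:v\in V^*\}$. Propositions~\ref{prop:floor} and~\ref{prop:gap}(b) give
\begin{equation}\label{eq:sandwich}
\vmin\le\ell\le m^*\le m\le\ell+K_0\eps\one.
\end{equation}
Since $g(m)>0$, some point of $V$ exceeds $\ell$ in every coordinate.

Call $i$ \emph{exposed} if some $v\in V$ has $v_i=\ell_i$ and $v_j>\ell_j$ for all $j\ne i$. This is a property of the stage game. For small $\eps$, such a point satisfies the hypothesis of Lemma~\ref{lem:punish} for both floors, by \eqref{eq:sandwich}. So $m_i=m_i^*=\vmin_i$ for every exposed $i$.

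\medskip\noindent\emph{Separate minmaxes.} Here $\ell=\vmin$ and all players are exposed, so $m=m^*$. Averaging the $n$ points in the definition of separate minmaxes shows that $g(\vmin)>0$. For small $\eps$, Lemma~\ref{lem:punish} thus applies to the vector $\vmin$ and every $i$.

Fix $O\subseteq N$. By the deterrence of $\{i\}$, paths in $\Sigma(\vmin,O)$ have $y_i\ge0$, strictly if $i\in O$. Apply the lemma with $s=0$ for $i\notin O$, and with $s\downarrow0$ for $i\in O$. This shows that $\Sigma(\vmin,O)$ has floor $\vmin$, attained exactly for the players outside $O$. By Proposition~\ref{prop:floor}, these $2^n$ distinct sets are stable standards, and they are the only ones with floor $\vmin$. As $\PCEP$ contains them, its floor is $\vmin$.

\medskip\noindent\emph{Two players.} At least one player is exposed. Otherwise $V^*\setminus\{\ell\}$ would equal $\{v\in V:v_1>\ell_1,\ v_2>\ell_2\}$, and would be a nonempty, open and closed subset of the connected set $V\setminus\{\ell\}$. This would give $V=V^*$, although the profile $z$ in the proof of Lemma~\ref{lem:punish} has $u(z)\notin V^*$.

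We may thus assume that player $2$ is exposed and player $1$ is not. Then $m_2=m_2^*=\ell_2$. The concave, piecewise linear function $\phi(r)=\max\{v_2:(r,v_2)\in V\}$ satisfies $\phi(\ell_1)=\ell_2$, and it exceeds $\ell_2$ somewhere to the right of $\ell_1$. So for some $\kappa\in(0,1]$ depending only on the game, $\phi$ has slope at least $\kappa$ on $[\ell_1,\ell_1+\kappa]$.

Suppose that $d=m_1-m^*_1>0$. Choose $x\in\PCEP$ with $U_1(x)=m_1^*$, choose $d'\in(\delta d,d)$, and put $r_t=U_1(x^t)+\delta^{-t}d'$. Then
\[
r_0<m_1,\qquad r_t=\eps u_1(x_t)+\delta r_{t+1},\qquad r_t\to\infty.
\]
Let $T\ge1$ be the first date with $r_T\ge m_1+M\eps/\kappa$. The recursion gives $r_T-r_{T-1}=O(\eps)$, with a constant depending only on the game. So \eqref{eq:sandwich} gives $r_T\le\ell_1+\kappa$ for small $\eps$. It follows that $(r_T,\phi(r_T))\ge m+M\eps\one$. By Lemma~\ref{lem:schedule}, this point is $U(x')$ for some $x'\in S$. Also $\ell_1\le U_1(x^T)<r_T$, so
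\[
U_2(x')=\phi(r_T)>\phi(U_1(x^T))\ge U_2(x^T).
\]

Let $\tilde x$ follow $x$ before date $T$ and $x'$ afterwards. For $t<T$ we have $U_2(\tilde x^t)>U_2(x^t)$ and $U_1(\tilde x^t)=r_t>U_1(x^t)+\delta d$. Hence
\[
U_j(\tilde x^t)-\delta m_j>U_j(x^t)-\delta m_j^*\qquad(j=1,2).
\]
Every coalition is deterred at $x^t$ given $m^*$, so every coalition is strictly deterred at $\tilde x^t$ given $m$. Thus $\tilde x\in S$, although $U_1(\tilde x)=r_0<m_1$. This contradiction shows that $m=m^*$. \qed

\subsection{Proof of Proposition~\ref{prop:lock}}

The idea is to take a nearly worst path for one player and to delete or repeat a block along which the surplus almost returns to its starting value. One of these operations hurts her and helps her opponent. The new path falls below her floor, so one of her own incentive constraints must have been almost binding. This yields a rational relation among her payoffs.

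Write $y^k$ for the surplus associated with $\delta_k$ and $m^k$. By Proposition~\ref{prop:gap}(a), $0\le y^k\le HK_0\one$ on $S_k$, and $m^k$ is within $HK_0\eps_k$ of an efficient point. The efficient set of a polygon is closed, so $v$ is efficient. In the \emph{vertex case}, $v=u(A)$ is a vertex of $V$. In the \emph{edge case},
\[
v=\theta u(A)+(1-\theta)u(B),\quad 0<\theta<1,\quad u_1(A)>u_1(B),\quad u_2(A)<u_2(B),
\]
where $[u(A),u(B)]$ is an edge of $V$. By general position, this edge contains no other stage payoff vector.

Suppose the conclusion fails. After passing to a subsequence, one of the following holds.
\begin{enumerate}[label=(\Roman*)]
\item We are in the edge case and $\theta$ is irrational.
\item We are in the vertex case or $\theta$ is rational, and $|m^k-v|/\eps_k\to\infty$.
\end{enumerate}
Near $v$, the efficient set consists of $v$ and at most two segments of negative slope that start at $v$. So in (II) we may assume that $(m^k-v)/|m^k-v|\to\xi$, where $\xi_1\xi_2<0$.

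In the edge case we carry out Steps 1 and 2 for each player $i$ in turn. In the vertex case we do so only for the player with $\xi_i<0$. The other player is denoted $j$. We pass to subsequences without changing notation.

\medskip\noindent\textbf{Step 1: a small transfer from $i$ to $j$.}
Choose $x[k]\in S_k$ with $y_i^k(x[k])\le\eps_k$. By a diagonal argument we may assume that, for each $t$, the profile $x[k]_t$ is eventually equal to some $a_t$, and $y^k(x[k]^t)\to w^t$. Then
\begin{equation}\label{eq:limit}
w^0_i=0,\qquad 0\le w^t\le HK_0\one,\qquad w^{t+1}=w^t+v-u(a_t).
\end{equation}
Let $\lambda$ be a linear functional whose maximizers on $V$ form the smallest face containing $v$. The bounded sequence $\lambda\cdot w^t$ is nondecreasing, and it rises by at least a fixed amount whenever $u(a_t)$ is off that face. So from some date $t_0$ on, $a_t=A$ in the vertex case, and $a_t\in\{A,B\}$ in the edge case.

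We claim that there are a fixed date $\tau$ and paths $x'[k]\in S_k$ such that $D^k=y^k(x'[k])-y^k(x[k]^\tau)$ satisfies
\begin{equation}\label{eq:transfer}
D^k\to0,\qquad D^k_j>0,\qquad D^k_i/\eps_k\to-\infty.
\end{equation}

In (II), the points $w^t$ with $t\ge t_0$ lie in a bounded subset of a translate of a discrete subgroup of $\R^2$. Hence $w^s=w^t$ for some $s<t$, and the average of $u(a_s),\dots,u(a_{t-1})$ is $v$. Summing \eqref{eq:rec} gives
\[
y^k(x[k]^t)-y^k(x[k]^s)=(t-s)(m^k-v)+O(\eps_k).
\]
If $\xi_i<0$, take $\tau=s$ and $x'[k]=x[k]^t$. If $\xi_i>0$, take $\tau=t$ and $x'[k]=x[k]^s$.

In (I), let $E=\{w_i^t:t\ge t_0\}$ and $\Delta=u_i(A)-u_i(B)$. From $t_0$ on, each increment of $w^t_i$ is congruent to $\theta\Delta$ modulo $\Delta$. Since $\theta$ is irrational, $E+\Delta\mathbb Z$ is dense in $\R$. Since $E$ is bounded, $\overline E+\Delta\mathbb Z=\R$. By Baire's theorem, $\overline E$ contains an open interval. This interval contains some $w_i^\tau$ with $\tau\ge t_0$, so there are dates $t_l\ge t_0$ such that $w_i^{t_l}$ increases strictly to $w_i^\tau$. The points $w^t$ with $t\ge t_0$ lie on one line of negative slope. Thus $w_j^{t_l}>w_j^\tau$ and $w^{t_l}\to w^\tau$. If $k_l$ increases fast enough, the paths $x'[k_l]=x[k_l]^{t_l}$ satisfy \eqref{eq:transfer} along the subsequence $(k_l)$.

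\medskip\noindent\textbf{Step 2: a constraint of player $i$ binds.}
We show that for some date $r$,
\begin{equation}\label{eq:bind}
b_i(a_r)=v_i+w_i^r.
\end{equation}
For large $k$, let $\tilde x=a_0\cdots a_{\tau-1}x'[k]$. Then
\[
y^k(\tilde x^t)=y^k(x[k]^t)+\delta_k^{\tau-t}D^k\qquad(t\le\tau).
\]
By \eqref{eq:transfer}, $y^k_i(\tilde x)<0$. So $\tilde x\notin S_k$, whereas $\tilde x^\tau\in S_k$. Let $r<\tau$ be the last date with $\tilde x^r\notin S_k$. Proposition~\ref{prop:floor}(b) gives a coalition $C$ and a deviation $z'$ from $a_r$. We may assume that $r$, $C$ and $z'$ do not depend on $k$.

We have $C\ne\{j\}$, because
\[
b_j(a_r)\le m_j^k+y_j^k(x[k]^r)<m_j^k+y_j^k(\tilde x^r).
\]
Suppose $C=N$. Taking limits gives $u(z')\ge v+w^r\ge v$, so $u(z')=v$ by efficiency. We are then in the vertex case, where $\xi_j>0$. This gives $u_j(z')=v_j<m_j^k<m_j^k+y_j^k(\tilde x^r)$, a contradiction.

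Hence $C=\{i\}$, and in the limit $b_i(a_r)\ge v_i+w_i^r$. Proposition~\ref{prop:floor}(a), applied to $x[k]^r$, gives the reverse inequality.

\medskip\noindent\textbf{Step 3: algebraic independence.}
Let $\hat a$ be $a_r$ with $i$'s action replaced by her best response. Let $W_i$ be the word $a_0\cdots a_{r-1}\hat a$, and let $\pi^i_z\in\mathbb Q$ be the frequency of $z$ in $W_i$. Equations \eqref{eq:limit} and \eqref{eq:bind} give
\begin{equation}\label{eq:rational}
v_i=\sum_{z\in Z}\pi^i_zu_i(z).
\end{equation}

In the vertex case $v_i=u_i(A)$, so linear independence over $\mathbb Q$ forces every letter of $W_i$ to be $A$. Whether or not $r=0$, this implies $b_i(a_0)\ge v_i$. Proposition~\ref{prop:floor}(a) now gives $v_i-m_i^k\le y_i^k(x[k])\le\eps_k$. This contradicts (II), since $\xi_i<0$.

In the edge case, \eqref{eq:rational} holds for both players. Substitute it into
\[
\bigl(v_1-u_1(B)\bigr)\bigl(u_2(A)-u_2(B)\bigr)=\bigl(v_2-u_2(B)\bigr)\bigl(u_1(A)-u_1(B)\bigr).
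\]
The result is a polynomial relation among the payoffs with rational coefficients, so it holds identically. Comparing the coefficients of $u_2(A)$ gives
\[
v_1-u_1(B)=\pi^2_A\bigl(u_1(A)-u_1(B)\bigr).
\]
Thus $\theta=\pi_A^2$ is rational, which rules out (I). By linear independence, both $W_1$ and $W_2$ contain only the letters $A$ and $B$, with frequencies $\theta$ and $1-\theta$. In particular, both words have length at least two.

Take $i=1$. By \eqref{eq:bind}, $u_1(\hat a)\ge v_1>u_1(B)$. So $\hat a=A$, and player $1$ best responds at $A$. Since $w_1^0=0$, Proposition~\ref{prop:floor}(a) gives $b_1(a_0)\le v_1$. So the first letter $a_0$ is $B$. Moreover $b_1(B)\ne v_1$ by linear independence. Together with the symmetric argument for player $2$, this gives
\begin{equation}\label{eq:structure}
b_1(A)=u_1(A),\qquad b_1(B)<v_1,\qquad b_2(B)=u_2(B),\qquad b_2(A)<v_2.
\end{equation}

\medskip\noindent\textbf{Step 4: repeating the cycle.}
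It remains to rule out (II) in the edge case. The point $v$ is efficient and is not a stage payoff vector. We can therefore fix $\eta>0$ such that no profile $z'$ has $u(z')\ge v-2\eta\one$, and such that $b_1(B)<v_1-2\eta$ and $b_2(A)<v_2-2\eta$. Once $|m^k-v|\le\eta$,
\begin{equation}\label{eq:prefix}
x\in S_k,\quad z\in\{A,B\},\quad y^k(zx)\ge-\eta\one\qquad\Longrightarrow\qquad zx\in S_k.
\end{equation}
Indeed, for $z=A$, the coalition in Proposition~\ref{prop:floor}(b) cannot be $\{1\}$ by \eqref{eq:structure}, and it cannot be $\{2\}$ or $N$ by the choice of $\eta$. The case $z=B$ is symmetric.

Use the objects constructed for $i=1$, and let $h=r+1$ be the length of $W_1$. Let $X_l$ be $x[k]$ preceded by the last $l$ letters of the word $\cdots W_1W_1W_1$. The average payoff of $W_1$ is $v$, so \eqref{eq:rec} and \eqref{eq:limit} give $y^k(X_l)\to w^{h-l}\ge0$ for $1\le l\le h$. Hence, for large $k$,
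\[
y^k(X_l)\ge-\eta\one\quad(1\le l\le h),\qquad |y^k(X_h)-y^k(X_0)|\le\eta.
\]
Fix such a $k$. For every $l\ge h$,
\[
y^k(X_l)-y^k(X_{l-h})=\delta_k^{\,l-h}\bigl(y^k(X_h)-y^k(X_0)\bigr).
\]
Suppose $X_0,\dots,X_{l-1}\in S_k$. Their surpluses are nonnegative, so the last two displays give $y^k(X_l)\ge-\eta\one$. By \eqref{eq:prefix}, $X_l\in S_k$. By induction, all the $X_l$ belong to $S_k$.

Let $l\to\infty$ through multiples of $h$. The payoff of the periodic path $W_1W_1\cdots$ then lies in $P(m^k)$, so it is within $HK_0\eps_k$ of $m^k$. This payoff is also $v+O(\eps_k)$. Thus $|m^k-v|=O(\eps_k)$, contrary to (II). \qed

\subsection{Proof of Proposition~\ref{prop:cycle}}

Put $\theta=p/q$ and $S=\{x[0],\dots,x[q-1]\}$, and let $m$ be the floor of $S$. Since $u_1(x[c]_t)-\theta=(c_t-c_{t+1})/q$,
\[
\frac{U_1(x[c])-\theta}{\eps}=\frac cq-\frac{\eps}{q}\sum_{t\ge0}\delta^tc_{t+1}\longrightarrow\frac cq-\frac{q-1}{2q}\qquad\text{as }\delta\to1.
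\]
Also $U_1+U_2=1$ on $S$. So for $\delta$ near $1$, $y_1(x[0])=0$ and $y_2(x[q-1])=0$. Moreover,
\[
m\to(\theta,1-\theta),\qquad y_1(x[c])\to\frac cq,\qquad s:=\frac{1-m_1-m_2}{\eps}\to1-\frac1q.
\]
Every path has $y_1+y_2\le s$, with equality if it uses only $A$ and $B$. By Proposition~\ref{prop:floor}, it suffices to show that $S=\Sigma(m,\varnothing)$ for $\delta$ near $1$.

Let $x\in S$ begin with $A$. Player $1$ is deterred because $b_1(A)=u_1(A)$ and $y_1(x^1)\ge0$. Player $2$ is deterred because $b_2(A)=1-\beta<m_2$. The coalition $N$ is deterred because no profile has $u(z)\ge m$. The case $x_0=B$ is symmetric, and $S$ is closed under tails. So $S\subseteq\Sigma(m,\varnothing)$.

Conversely, let $x\in\Sigma(m,\varnothing)$. Deterrence of singletons and \eqref{eq:rec} give
\[
\delta y_i(x^{t+1})\ge b_i(x_t)-u_i(x_t)\ge0\qquad(i=1,2,\ t\ge0).
\]
Hence
\begin{equation}\label{eq:box}
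0\le y_i(x^t)\le s<1\qquad(i=1,2,\ t\ge1),
\end{equation}
and hypothesis (b) implies that $x$ uses only $A$ and $B$. By \eqref{eq:rec} and \eqref{eq:box}, two paths in $\Sigma(m,\varnothing)$ with different first profiles have values of $y_1$ that differ by at least $1-s$.

Using (c), fix $\omega$ with $\max\{\frac1{2q},\,\theta-\alpha,\,\beta-\theta\}<\omega<\frac1q$. At date $0$, deterrence gives $y_1(x)\ge\alpha-m_1$ and $s-y_1(x)=y_2(x)\ge1-\beta-m_2$. So for $\delta$ above a threshold that does not depend on $x$, there is $c$ such that $D=y_1(x)-y_1(x[c])$ satisfies $|D|\le\omega$. We may also assume that $\delta^{-q}\omega<1-s$.

If $x$ and $x[c]$ agree before date $t$, then
\begin{equation}\label{eq:drift}
y(x^t)-y(x[c]^t)=\delta^{-t}(D,-D).
\end{equation}
For $t\le q$ this difference is less than $1-s$ in norm, so the paths also agree at date $t$. Thus \eqref{eq:drift} holds for $t=1,\dots,q$, and over those dates $x[c]^t$ runs through all of $S$. If $D<0$, then $y_1(x^t)<0$ when $x[c]^t=x[0]$. If $D>0$, then $y_2(x^t)<0$ when $x[c]^t=x[q-1]$. Both contradict \eqref{eq:box}, so $D=0$. The same induction now runs for all $t$ and gives $x=x[c]\in S$. \qed

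\end{document}
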